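# Exponential families with the Jeffreys prior of a discrete decomposable graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how far the Jeffreys prior of a discrete decomposable graphical model, written in the mean parameterisation, determines the model. We prove that a steep natural exponential family with the same mean space has this prior if and only if its information matrix is obtained by splitting that of the model along a chain of cuts and multiplying the parts by increasing positive integers. No discreteness is assumed of the family. In particular, a steep family has a Dirichlet distribution as the Jeffreys prior for its mean if and only if it is a nested multinomial.

*Some key words:* Cut; Decomposable model; Generalised variance; Jeffreys prior; Monge–Ampère equation; Natural exponential family.

## 1 Introduction

Consonni & Leucari (2006) used a cut to obtain the reference prior for a mixed parameterisation of a discrete decomposable graphical model; see also Consonni & Massam (2007). The mean component of their prior is the Jeffreys prior of a decomposable marginal model, and is Dirichlet when that model is complete. It involves the variance function only through its determinant, the generalised variance. The variance function characterises an exponential family, so it is natural to ask which families are left when only the determinant is known.

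The answer is again given by cuts. Let $T_1,\dots,T_r=X$ be successively finer cuts of a decomposable model, with information matrices $H_1,\dots,H_r$, and put $H_0=0$. Our Theorem, in § 3.5, states that a steep natural exponential family on the mean space of the model shares its Jeffreys prior exactly when its information matrix has the form
$$\sum_{j=1}^r N_j\{H_j(\mu)-H_{j-1}(\mu)\}\tag{1}$$
for such a chain and positive integers $N_1<\dots<N_r$.

In dimension one this is the binomial case of Morris (1982). The multivariate classification of Casalis (1996) prescribes the form of the whole variance function. Kokonendji & Masmoudi (2006) characterised the Poisson–Gaussian families, among infinitely divisible ones, by the generalised variance as a function of the canonical parameter, and Ghribi & Masmoudi (2010) gave a generalised variance characterisation of multinomial families. Here the determinant is prescribed as a function of the mean, up to a constant, and solutions other than the multinomial occur already for three cells.

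The solutions for a complete graph are familiar in other contexts. Their cumulant functions have the nested logit form of McFadden (1978), and they belong to the multinomial staged trees of Davies et al. (2021). Our contribution is the converse, for every decomposable graph.

## 2 Multistage families for discrete decomposable graphical models

### 2.1 *Graphical models*

We follow the terminology of Lauritzen (1996). Let $\mathcal G=(V,E)$ be decomposable, with cliques $C_1,C_2,\dots$ in a perfect ordering and separators $S_i$, where $S_1=\emptyset$. Each variable $X_v$ has finitely many levels, and at least two. A value $x$ of $X$ is a cell.

A function of $x$ is called *affine* if it is a sum of functions of the $x_{C_i}$. Four cells obtained by giving two values to each of two non-adjacent variables, the others being fixed, form an *elementary square*. By the Hammersley–Clifford theorem, a function is affine if and only if it is additive on every elementary square.

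Choose $Y(x)\in\mathbb R^d$ whose components, together with 1, form a basis of the affine functions. The model $\mathcal M(\mathcal G)$ consists of the distributions $p(x)\propto\exp\{\theta^TY(x)\}$. Its mean space $\Omega$ is the interior of the polytope $\Pi$ with vertices $Y(x)$, and we identify each cell with its vertex.

Points $\mu\in\Pi$ correspond to consistent systems of clique probability tables, and the associated Markov distribution $p_\mu$ is continuous on $\Pi$. On the relative interior of a face $\Phi$, $p_\mu$ runs through the *face model*, the exponential family generated by counting measure on the cells of $\Phi$. Let $D_\Phi(\mu)$ be its generalised variance, with $D=D_\Pi$ and $D_\Phi=1$ for a vertex.

Each facet $F$ of $\Phi$ is defined by the vanishing of an entry of a clique table. Hence there is an affine function $y$, the *height* over $F$, equal to 0 on the cells of $F$ and to 1 on the other cells of $\Phi$.

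Let $\Delta(x,x')=\{v:x_v\ne x'_v\}$, and call two cells *adjacent* if this set is non-empty and connected. If $K$ is a connected component of $\Delta(x,x')$, exchanging the values on $K$ gives cells $x^K$ and $x'^K$ with
$$Y(x)+Y(x')=Y(x^K)+Y(x'^K).\tag{2}$$

**Proposition 1.** *A non-empty set of cells is the vertex set of a face if and only if it is closed under exchanges.*

*Proof.* Necessity follows from (2). Conversely, the cells $z$ which agree on each clique with some member of the set form a face, so it suffices to show that each such $z$ is a member. Suppose that a member $x$ agrees with $z$ on $C_1\cup\dots\cup C_{i-1}$, and that a member $x'$ does so on $C_i$. They agree on $S_i$, which separates $C_i$ from the earlier cliques. Exchanging the component of $\Delta(x,x')$ that meets $C_i$, if there is one, gives a member that agrees with $z$ on $C_1\cup\dots\cup C_i$. Induction completes the proof. □

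The edges of $\Pi$ are therefore the adjacent pairs. Since a plane contains at most four zero-one vectors, each two-dimensional face is a triangle or a parallelogram.

### 2.2 *Exponential families and cuts*

Let $\mathcal F$ be a steep natural exponential family with mean space $\Omega$. It is generated by a finite measure $\nu$ whose convex support is $\Pi$. Write $L$ for the Laplace transform of $\nu$, $M=\log L$, and $\Sigma(\mu)$ for the variance function. The information matrix $\Sigma^{-1}$ is the Hessian of
$$\psi(\mu)=\sup_\theta\{\theta^T\mu-M(\theta)\}.$$
Thus $\mathcal F$ has the Jeffreys prior of $\mathcal M(\mathcal G)$ if and only if, for some $c>0$,
$$\det\Sigma(\mu)=c\,D(\mu),\qquad\mu\in\Omega.\tag{3}$$

A statistic $T=t(X)$ is a cut if its marginal law and the conditional law of $X$ given $T$ vary independently over the model (Barndorff-Nielsen, 1978, p. 50). Write $p^T(x)=\mathrm{pr}_p\{T=t(x)\}$. Then $T$ is a cut exactly when $qp^T/q^T$ belongs to the model for all members $p$ and $q$, that is, when $\log(p^T/q^T)$ is always affine. In a complete model every statistic is a cut.

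### 2.3 *Multistage families*

A *chain of cuts* is a sequence of cuts $T_0,\dots,T_r$, each a function of the next, with $T_0$ constant and $T_r=X$. Let $H_j(\mu)$ be the information about $\mu$ in $T_j$. Let $d_j+1$ be the dimension of the space of affine functions that depend on $x$ only through $T_j$.

**Proposition 2.** *For a chain of cuts and positive numbers $N_j$, the matrix (1) is positive definite with determinant $1/\{c^*D(\mu)\}$, where*
$$c^*=\prod_{j=1}^rN_j^{-(d_j-d_{j-1})}.\tag{4}$$
*The same holds in every face model. If the $N_j$ are integers, each dividing the next, then (1) is the information matrix of a steep natural exponential family with mean space $\Omega$.*

*Proof.* The scores at $p_\mu$ are the centred affine functions. The conditional expectation of a score given $T_j$ is a derivative of $\log(p^{T_j}/q^{T_j})$, and so is again affine. These conditional expectations are therefore nested orthogonal projections of the score space, of ranks $d_j$, and $H_j$ is the quadratic form of the $j$th. Relative to $H_r$, the matrix (1) thus has eigenvalues $N_j$ with multiplicities $d_j-d_{j-1}$.

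For the last claim, draw $T_1$ independently on $N_1$ units. Split each unit of stage $j-1$ into $N_j/N_{j-1}$ subunits, and on each draw $T_j$ independently given $T_{j-1}$. Let $\bar Y$ be the average of $Y$ over the final units. The log likelihood ratio of $p$ to $q$ is the average over the final units of
$$\sum_jN_j\{\log(p^{T_j}/q^{T_j})-\log(p^{T_{j-1}}/q^{T_{j-1}})\},$$
and is affine in $\bar Y$. Hence $\bar Y$ is sufficient and follows a natural exponential family with mean $\mu$. Each unit of stage $j$ contributes information $H_j-H_{j-1}$. □

*Example.* In the coronary heart disease example of Consonni & Leucari (2006), the cut is the pair of binary variables $(X_b,X_e)$. The reference prior on its four probabilities is Dirichlet with parameters $1/2$. In this marginal model take $T_1=X_b$, $N_1=1$ and $N_2=8$, so that $X_b$ is observed once and $X_e$ eight times. Then $c^*=1/64$, as it is for the average of four independent observations. The two families have identical generalised variance functions, although their supports have 18 and 35 points.

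## 3 Families with the Jeffreys prior of a decomposable model

### 3.1 *Restriction to faces*

In §§ 3.1–3.4 we assume (3), except in Proposition 4. We first pass this Monge–Ampère equation to the faces of $\Pi$. Rubin (2015) uses the same device under prescribed boundary behaviour, which here has to be derived.

Call a face $\Psi$ of codimension $q$ in $\Phi$ *simple* if it lies in exactly $q$ facets of $\Phi$. Use their heights $y_1,\dots,y_q$ as coordinates, together with coordinates $z$ along $\Psi$. Then
$$D_\Phi/(y_1\cdots y_q)\ \text{ extends analytically to the relative interior of }\Psi\text{, where it equals }D_\Psi.\tag{5}$$
To see this, write the face model as $p\propto e^{\theta^Tz}\prod\epsilon_j^{y_j}$. For each $j$ some cell has $y_j=1$ and all other heights zero. Hence $E(y_j)/\epsilon_j$ is analytic and positive at $\epsilon=0$, and the mean map is locally invertible there. Divide the row of $y_j$ in the covariance matrix by $E(y_j)$. The result is analytic, and at $\epsilon=0$ it is block-triangular with determinant $D_\Psi$.

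Let $\nu_\Phi$ be the restriction of $\nu$ to $\Phi$, and let $\Sigma_\Phi$ be the variance function it generates.

**Proposition 3.** *For every face $\Phi$, the measure $\nu_\Phi$ has convex support $\Phi$, and $\det\Sigma_\Phi=c(\Phi)D_\Phi$ for some $c(\Phi)>0$. If $F$ is a facet of $\Phi$, the least positive height over $F$ on the support of $\nu_\Phi$ is $c(\Phi)/c(F)$, and this level has positive mass.*

*Proof.* Suppose that the first statement holds for $\Phi$. Let $y$ be the height over $F$, with canonical parameter $\lambda$. Letting $\lambda\to-\infty$ in the definition of $\psi$ shows that its restriction to $F$ is the corresponding function for $\nu_F$. This is infinite outside the convex support of $\nu_F$.

Since covariances are bounded, (5) gives $\partial^2\psi/\partial y^2=(\Sigma_\Phi^{-1})_{yy}=O(1/y)$ as we approach a relative interior point of $F$ in the $y$ direction. So $\psi$ stays bounded, and by lower semicontinuity it is finite at that point. Hence $\nu_F$ has convex support $F$.

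Let $h$ be the infimum of the positive heights on the support, and let $\lambda\to-\infty$ with the other parameters fixed. Then $E(y^2)/E(y)\to h$, and $\mathrm{cov}(y,z)=O\{E(y)\}$. Dividing $\det\Sigma_\Phi=c(\Phi)D_\Phi$ by $E(y)$ gives in the limit
$$h\det\Sigma_F=c(\Phi)D_F.$$
Thus $h>0$ and $c(F)=c(\Phi)/h$.

Now $\mathrm{pr}(y>0)\le E(y)/h$, so the same identity gives $E(y^2)/E(y)=h+O(e^{h\lambda})$. The left-hand side is the logarithmic derivative in $\lambda$ of $\int ye^{\theta^Tz+\lambda y}d\nu_\Phi$. Consequently $e^{-h\lambda}$ times this integral has a positive limit, and the level $y=h$ has positive mass. □

In particular every vertex is an atom. On an edge the variance function is $c'\mu(1-\mu)$, so the Laplace transform is $(a+be^{c'\theta})^{1/c'}$ with $a,b>0$. As this is entire, $1/c'$ is an integer. Each edge $\{x,x'\}$ therefore carries a binomial proportion, whose number of trials we denote by $N(x,x')$.

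### 3.2 *Faces of dimension two*

The Laplace transform $L$ of a compactly supported measure on $\mathbb R^q$ is entire of exponential type. By Hadamard's theorem, applied on complex lines, two such functions with the same zeros and multiplicities differ by the exponential of an affine function.

Near a generic point of an irreducible component $\{f=0\}$ of the zero set, of multiplicity $m$, the function $M-m\log f$ is holomorphic. The Hessian of $M$ is then $-m\nabla f\nabla f^T/f^2+O(1/f)$, so its determinant has a pole of order at most $q+1$. A directional derivative of $M$ has a simple pole unless the component is a union of lines in that direction.

On a simplex we use barycentric coordinates $y_0,\dots,y_q$, with means $\mu_i$ and canonical parameters $\theta_i$, one of which is redundant. The generalised variance is then $\det\{E(y_iy_j)\}$.

**Proposition 4.** *If the convex support of a finite measure $\nu$ is a simplex of positive dimension, then $L$ has zeros, and every $\mu_i$ has a simple pole along every component of the zero set.*

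*Proof.* Without zeros, $M$ would be affine. If $\mu_i$ had no pole along some component, $L$ would vanish on a line in the direction of $\theta_i$, through a point $\theta^*$ say. By uniqueness of Laplace transforms, $\int_{y_i\in B}\exp(\theta^{*T}y)\,d\nu=0$ for all Borel sets $B$. This fails for $B=(1-\epsilon,1]$ with $\epsilon$ small, since the region has positive mass and the integrand is close to $e^{\theta_i^*}$ on it. □

The next proof examines the components of a plane curve and their intersections, as do Graf von Bothmer et al. (2010) in classifying toric patches with linear precision. Their hypothesis, birationality of the mean map, is different. The polynomials that survive below, and the one excluded by positivity, have counterparts in their list.

**Proposition 5.** (i) *On a parallelogram face, $\nu$ is a product of two binomial measures.*

(ii) *On a triangular face $\Phi$, the three values of $N$ are $m,m,km$ for some positive integers $m$ and $k$, and $c(\Phi)=1/(km^2)$.*

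*Proof.* Write $L$, $M$ and $c$ for the quantities belonging to the face, and $(s,t)$ for the canonical parameter.

(i) The equation is $\det\nabla^2M=cM_s(1-M_s)M_t(1-M_t)$. If $M_s$ and $M_t$ both had poles along a component, the right-hand side would have a pole of order four. So every component is a line on which $s$ or $t$ is constant, and $L(s,t)$ has the same zeros as $L(s,0)L(0,t)$. Their ratio is the exponential of an affine function and is constant on both axes. It is therefore constant.

(ii) The equation, valid meromorphically on $\mathbb C^2$, is
$$M_{ss}M_{tt}-M_{st}^2=cM_sM_t(1-M_s-M_t).\tag{6}$$

*Step 1: the components.* By Proposition 4, a component of multiplicity $m$ is generically a graph $t=\phi(s)$ with $\phi'\ne0,1$. Comparing the coefficients of $\{t-\phi(s)\}^{-3}$ in (6) gives
$$\phi''=cm\,\phi'(1-\phi').\tag{7}$$
On integrating, we find that the component is a curve $1+\gamma_1e^{cms}+\gamma_2e^{cmt}=0$ with $\gamma_1\gamma_2\neq0$. Such a curve is smooth. It is also connected, because it covers a line with three punctures whose loops generate the fundamental group of $(\mathbb C\setminus\{0\})^2$.

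On a generic line $t=t_0$ the component contributes zeros of multiplicity $m$ at spacing $2\pi/(cm)$. A function of exponential type has $O(R)$ zeros in a disc of radius $R$, so there are finitely many components. Thus $L$ is the product of their equations, with multiplicities $m_j$, times the exponential of an affine function. That function is constant, since $L$ has a positive limit as $s,t\to-\infty$. Also $c\sum m_j^2=1$, since $e^{-s}L$ has a positive limit as $s\to\infty$. In the homogeneous variables $z_i=e^{c\theta_i}$, therefore, $L$ is the polynomial
$$P(z)=\prod_j(\gamma_{j0}z_0^{m_j}+\gamma_{j1}z_1^{m_j}+\gamma_{j2}z_2^{m_j})^{m_j},\qquad\gamma_{ji}\ne0.$$
Its coefficients are the masses of $\nu$. We regard the factors as projective curves, and call the lines $z_i=0$ the sides.

*Step 2: distinct curves meet only on the sides.* Let the curves through a point $(s_0,t_0)\in\mathbb C^2$ have slopes $a_j$ there; none of these is 0 or 1. At $(s_0+\beta\epsilon,t_0+\epsilon)$, the coefficient of $\epsilon^{-4}$ in (6) gives, for generic $\beta$,
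$$\sum_{j<l}\frac{m_jm_l(a_j-a_l)^2}{(1-a_j\beta)^2(1-a_l\beta)^2}=0.$$
The coefficient of $(1-a_1\beta)^{-2}$ at $\beta=1/a_1$ is $a_1^2(\sum_{a_j=a_1}m_j)(\sum_{a_l\ne a_1}m_l)$. So the slopes have a common value $a$. For $\beta=0$ the coefficient of $\epsilon^{-3}$, together with (7), now gives
$$ca(1-a)\Big(\sum m_j\Big)\Big(\sum m_j^2\Big)=ca(1-a)\Big(\sum m_j\Big)^3.$$
Hence only one curve passes through the point.

*Step 3: the curves through a point of a side.* Let $N$ be the number of trials on the edge $y_0=0$. Every root of $P(0,z_1,1)$ has multiplicity $N$. By Proposition 3 the least positive value of $y_0$ is $cN$, so that $P(z_0,z_1,1)=P(0,z_1,1)+O(z_0^N)$.

The curves through $(0:\xi:1)$ have the form $z_1=\xi+t_j(z_0)$, where $t_j=\beta_jz_0^{m_j}+\cdots$ and $\beta_j\ne0$. Their multiplicities sum to $N$. Integration round a small circle about $\xi$ gives
$$\sum_jm_jt_j^l=\frac1{2\pi i}\oint(z_1-\xi)^l\,\frac{\partial P/\partial z_1}{P}\,dz_1=O(z_0^N),\qquad l\ge1.$$
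Let $m$ be the least of these multiplicities, attained by $e$ curves. The $l$th power sum of their $\beta_j$ vanishes whenever $lm<N$. By Newton's identities it cannot vanish for all $l=1,\dots,e$. Hence $em=N$, so all the curves through the point have multiplicity $m$. The first $e-1$ power sums vanish, so the $\beta_j$ are a common multiple of the $e$th roots of unity.

*Step 4: the configuration.* Any two projective plane curves meet, so Steps 2 and 3 show that all $m_j$ have a common value $m$. In the variables $z_i^m$ the curves are lines. Let $e_im$ be the number of trials on the edge $y_i=0$. By Step 3 the set of lines is closed under multiplication of the $i$th coefficient by $e_i$th roots of unity. Counting intersections with one line shows that there are $1+\sum(e_i-1)$ lines.

If at most one $e_i$ exceeds 1, let $k$ be the largest. There are then $k$ lines, and (ii) follows from $c\sum m_j^2=1$.

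Suppose instead that $e_0,e_1>1$. Use variables $w_i=\gamma_iz_i^m$ in which one line has coefficients $(1,1,1)$. Let $\zeta\ne1$ and $\zeta'\ne1$ be $e_0$th and $e_1$th roots of unity. The lines $(\zeta,1,1)$ and $(1,\zeta',1)$ meet on a side only if $\zeta\zeta'=1$. The lines $(1,1,1)$ and $(\zeta,\zeta',1)$ do so only if $\zeta=\zeta'$, and then on $w_2=0$. Thus $e_0=e_1=2$ and $e_2>1$, whence $e_2=2$ by symmetry.

The lines are then $w_0\pm w_1\pm w_2$, and on each side $P$ is proportional to $(w_i^2-w_j^2)^{2m}$. Positivity of the coefficients forces $\gamma_i^2/\gamma_j^2<0$ for all three pairs, which is impossible. □

### 3.3 *Faces of higher dimension*

Let $\Psi$ be simple of codimension three in $\Phi$. For $J\subseteq\{1,2,3\}$, let $\Phi_J$ be the face on which $y_j=0$ for all $j\notin J$, and put $\kappa_J=c(\Psi)/c(\Phi_J)$.

**Proposition 6.** *The three ratios $\kappa_{ij}/(\kappa_i\kappa_j)$ are $m,m,km$ for some positive integers $m$ and $k$, and $\kappa_{123}=km^2\kappa_1\kappa_2\kappa_3$.*

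*Proof.* Tilt $\nu_\Phi$ by $\exp\{(\eta-tw)^Ty\}$, where $y=(y_1,y_2,y_3)^T$ and $w$ has positive components, and let $t\to\infty$. Dividing the row of $y_i$ in $\Sigma_\Phi$ by $E(y_i)$ and using (5), we obtain
$$\det\{E(y_iy_j)/E(y_i)\}\to1/\kappa_{123}.\tag{8}$$
Let $\rho$ be the image of $\nu_\Phi$ under $y$, with the atom at zero removed. By Proposition 3, the positive values of each coordinate on its support are bounded away from zero. Moreover its first point on the $j$th axis is an atom at $1/\kappa_j$.

For almost every $w$, the function $w^Ty$ has a unique minimiser on the support of $\rho$. If the minimiser had two positive coordinates, the two corresponding rows in (8) would both converge to it, and the determinant would tend to zero. It therefore lies on an axis. By continuity, the minimum is $\min_jw_j/\kappa_j$ for every $w$.

Take $w_j=\kappa_j$. The ratios in (8) then converge to those for the restriction of $\rho$ to the triangle $\sum\kappa_jy_j=1$, tilted by $\eta$. In the barycentric coordinates $\kappa_jy_j$, this measure satisfies (6) with constant $\kappa_1\kappa_2\kappa_3/\kappa_{123}$. The same calculation in $\Phi_{ij}$ shows that its edges have $\kappa_{ij}/(\kappa_i\kappa_j)$ trials. Now apply Proposition 5 to the complete model with three cells. □

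**Corollary 1.** *Every face $\Phi$ of dimension at least two has facets $F$ and $F'$, meeting in codimension two, such that $c(\Phi)/c(F)=c(F')/c(F\cap F')$.*

*Proof.* In dimension two this follows from Proposition 5. In higher dimension it suffices to find a simple face of codimension three. Indeed, if $\kappa_{12}=km\kappa_1\kappa_2$, we can take $F=\Phi_{12}$ and $F'=\Phi_{13}$.

Let $i$ be the last index for which two configurations of $C_i$ occurring in $\Phi$ agree on $S_i$. The later clique tables are determined by the preceding ones and impose no constraints on them. Merging the two configurations represents $\Phi$ as $\{(\mu',z):\mu'\in\Phi',\ 0\le z\le\ell(\mu')\}$, where $\ell$ is their total probability. Choose a face $R$ of codimension two in $\Phi'$ containing a vertex at which $\ell>0$. Near a relative interior point of $R\times\{0\}$, the face $\Phi$ coincides with $\Phi'\times[0,\infty)$. Hence $R\times\{0\}$ is simple. □

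The numbers of trials have the following properties.

*Property 1.* For three pairwise adjacent cells, the two smallest values of $N$ are equal and divide the third.

*Property 2.* The number $N(x,x')$ depends only on the values of $x$ and $x'$ on $\Delta(x,x')$ and its boundary.

*Property 3.* If a cell $o$ is adjacent to all four cells $x^{ij}$ of an elementary square, then $n_{ij}=N(o,x^{ij})$ depends on $i$ alone or on $j$ alone.

Property 1 follows from Propositions 1 and 5(ii). Property 2 follows from Proposition 5(i), because changing a common value elsewhere produces the opposite edge of a parallelogram face.

For Property 3, Proposition 1 shows that the five cells span a pyramid $\Phi$. Apply Proposition 6 at a vertex of the base. The ratio for the base is 1. The ratio for a triangle is the value of $N$ on the opposite edge, divided by the smaller of its two values at the vertex. So at most one ratio exceeds 1, and $1/c(\Phi)$ is the largest ratio times the product of the three values of $N$ at the vertex.

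Let $a$ and $b$ be the values of $N$ on the base edges that change $i$ and $j$ respectively, and let $n_{00}$ be the largest $n_{ij}$. Suppose that $n_{10},n_{01}<n_{00}$. Then $n_{10}=a$ and $n_{01}=b$ by Property 1, and we may assume $a\le b$. At $x^{10}$ the ratio $n_{00}/a$ exceeds 1, so the ratio $n_{11}/a$ equals 1. Computing $1/c(\Phi)$ at $x^{00}$ and at $x^{11}$ now gives $abn_{00}=ab^2$, a contradiction. Hence $n_{01}=n_{00}$, say. Property 1 then gives $b\ge n_{00}$, and so $n_{10}=n_{11}$.

### 3.4 *Construction of the cuts*

Fix a threshold $n$. Let $\delta(x,x')$ be the number of components $K$ of $\Delta(x,x')$ with $N(x,x^K)\le n$. By Property 2, $\delta$ is symmetric. Write $\delta_\infty$ for the case $n=\infty$, which counts all the components.

**Proposition 7.** *The relation $\delta(x,x')=0$ is an equivalence relation. If $T$ denotes the class of $X$, then $\log p^T$ is affine for every $p\in\mathcal M(\mathcal G)$. In particular $T$ is a cut.*

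*Proof.* Let $v$ and $v'$ be non-adjacent, and let $S$ be a minimal set separating them, possibly empty. Then $S$ is complete. Each of its vertices has neighbours in the components $A$ and $A'$ of $V\setminus S$ that contain $v$ and $v'$. We call a set of cells $\{x:x_S=\sigma\}$ a slice, and write its cells as $(\alpha,\beta)$, with $\alpha=x_A$ and $\beta=x_{V\setminus(A\cup S)}$.

*Step 1: $\delta(o,\cdot)$ is affine for each cell $o$.* It suffices to prove additivity in $(\alpha,\beta)$ on every slice. The components of $\Delta(o,x)$ that miss $S$ contribute a function of $\alpha$ plus a function of $\beta$. This settles the case $o_S=\sigma$.

Otherwise exactly one component contains $K_S=\{w\in S:o_w\ne\sigma_w\}$. It determines a neighbour $(\hat\alpha,\hat\beta)$ of $o$ in the slice, where $\hat\alpha$ depends only on $\alpha$ and $\hat\beta$ only on $\beta$. The neighbours of $o$ in the slice form a product $U(o_A)\times W$, where $U(o_A)$ consists of the $\alpha$ for which $\Delta(\alpha,o_A)\cup K_S$ is connected.

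Both factors are connected under changes of one variable, as one sees by removing leaves of a spanning tree. By Property 3, the indicator of $N(o,\cdot)\le n$ is therefore additive on this product, which proves the claim. Since it takes only the values 0 and 1, the indicator depends on $\alpha$ alone or on $\beta$ alone.

*Step 2: transitivity.* Let $\delta(x,o)=\delta(o,x')=0$. Suppose first that $x$ and $x'$ are both adjacent to $o$, and use induction on $|\Delta(x,x')|$. The case $x=x'$ is trivial, and if they are adjacent Property 1 applies. Otherwise exchange a component to obtain $z=x^K$ and $z'=x'^K$. Then
$$\delta(x,x')=\delta(x,z)+\delta(z,x')=\delta(x,z')+\delta(z',x').$$
By Step 1 and (2), $\delta(o,z)=\delta(o,z')=0$ and $\delta_\infty(o,z)+\delta_\infty(o,z')=2$. If $z$ or $z'$ equals $o$, the display gives $\delta(x,x')=0$. If not, $z$ is adjacent to $o$, and the induction hypothesis applies to $(x,z)$ and $(z,x')$.

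In general use induction on $\delta_\infty(x,o)+\delta_\infty(o,x')$. If $\Delta(x,o)$, say, is disconnected, an exchange gives cells $x^K$ and $o^K$, each related to $o$ through fewer components. By induction $\delta(x',\cdot)$ vanishes at both, and so it vanishes at $x$ by (2).

*Step 3: $\log p^T$ is additive on each elementary square.* Let the square vary $v$ and $v'$. If either change leaves $T$ unaltered, it does so on both parallel edges by Property 2, and additivity is immediate. Assume then that both changes alter $T$.

On the slice containing the square, $\delta$ is a sum of terms, one for each component of $V\setminus S$. The classes therefore meet the slice in product sets. Also $p$ factorises on the slice. So it is enough to prove that the slice is a union of classes.

If it is not, an exchange gives an equivalent adjacent pair $(x,o)$, with $x$ in the slice and $o$ outside. We claim that $x_A$ and $o_A$ can be altered, preserving these conditions, so that $U(o_A)$ meets two classes of $A$-configurations.

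Suppose that they cannot. Since $o_A\in U(o_A)$, we may replace $x_A$ by $o_A$. Let $A_0\ne\emptyset$ be the set of neighbours of $K_S$ in $A$, and call $\alpha$ admissible if it agrees with $o_A$ on $A_0$. By Property 2 we may put $x_A=o_A=\alpha$ for any admissible $\alpha$. Hence $U(\alpha)$ lies in the class of $\alpha$.

Every $A$-configuration belongs to such a $U(\alpha)$, obtained by resetting its values on $A_0$. Suppose next that admissible $\alpha$ and $\alpha'$ differ at a single vertex $w$. Take a path in $A$ from $A_0$ to $w$, and change $\alpha$ at every vertex of the path except $w$. The result lies in $U(\alpha)\cap U(\alpha')$. Hence all $A$-configurations are equivalent, although changing $x_v$ alters $T$. This contradiction proves the claim.

The same alteration can then be made on $A'$, without affecting $A$. For the resulting pair, the indicator of $N(o,\cdot)\le n$ vanishes at $x$, and it can be made equal to 1 by changing either $\alpha$ or $\beta$. This contradicts the last sentence of Step 1. □

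### 3.5 *Decomposable model*

**Theorem.** *Let $\mathcal M(\mathcal G)$ be a discrete decomposable graphical model with mean space $\Omega$, and let $\mathcal F$ be a steep natural exponential family with mean space $\Omega$. The two have the same Jeffreys prior on $\Omega$ if and only if there are a chain of cuts $T_0,\dots,T_r$ of $\mathcal M(\mathcal G)$ and positive integers $N_1<\dots<N_r$ such that*
$$\Sigma(\mu)^{-1}=\sum_{j=1}^rN_j\{H_j(\mu)-H_{j-1}(\mu)\},\qquad\mu\in\Omega.$$

*Proof.* Sufficiency is in Proposition 2. Assume (3). By Proposition 5(i), the logarithm of the mass of $\nu$ at a vertex is additive on elementary squares, and hence affine. After tilting and rescaling $\nu$, every vertex has mass 1.

Let $N_1<\dots<N_r$ be the values taken by $N$, and put $N_0=0$. Let $T_j$ be the cut of Proposition 7 for $n=N_j$. These cuts form a chain, and an edge with $N_j$ trials is first separated by $T_j$. Define the continuous functions
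$$\psi_j(\mu)=\sum_xp_\mu(x)\log p_\mu^{T_j}(x),\qquad\psi^*=\sum_{j=1}^rN_j(\psi_j-\psi_{j-1})$$
on $\Pi$.

By passage to the limit, $\log q^{T_j}$ is affine on the cells of a face $\Phi$ for each $q$ in the face model. On $\Phi$, therefore, $\psi_j$ differs by an affine function of $\mu$ from the Kullback–Leibler divergence between the laws of $T_j$ under $p_\mu$ and $q$. So its Hessian is the information in $T_j$, and $\nabla^2\psi^*$ is the matrix (1) for the face model. Let $c^*(\Phi)$ and $d_j(\Phi)$ be the quantities in (4) for that model.

Let $F$ be a facet of $\Phi$ with height $y$, and let $j$ be the first index for which $y$ is a function of $T_j$ on $\Phi$. We claim that
$$c(\Phi)/c(F)\le1/N_j=c^*(\Phi)/c^*(F).\tag{9}$$

For the equality, consider restriction from $\Phi$ to $F$ of the affine functions that depend only on $T_i$. This map is onto. Indeed, given such a function on $F$, extend it affinely to $\Phi$ and take its conditional expectation given $T_i$. As the distribution tends to a member of the face model of $F$, the restriction tends to the given function, and the image of a linear map is closed. The kernel is spanned by $y$ if $i\ge j$, and is zero otherwise. Thus $d_i(\Phi)-d_i(F)$ is 1 for $i\ge j$ and 0 for $i<j$, and (4) gives the equality.

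For the inequality, take two cells of $\Phi$ with the same $T_{j-1}$ and different heights. Exchanging components one at a time joins them by edges of $\Phi$, each with at least $N_j$ trials. One of these edges changes $y$, and so carries an atom at a positive height not exceeding $1/N_j$. Proposition 3 completes the proof of (9).

We now show by induction on dimension that $c(\Phi)=c^*(\Phi)$ and $\psi=\psi^*$ on every face. Both hold on vertices and edges by construction. For a larger face, take $F$ and $F'$ from Corollary 1. If $y$ is a function of $T_j$ on $\Phi$, it is so on $F'$. Hence (9) gives
$$\frac{c(\Phi)}{c(F)}=\frac{c(F')}{c(F\cap F')}=\frac{c^*(F')}{c^*(F\cap F')}\ge\frac{c^*(\Phi)}{c^*(F)}\ge\frac{c(\Phi)}{c(F)},$$
and $c(\Phi)=c^*(\Phi)$.

Thus $\psi$ and $\psi^*$ agree on the boundary of $\Phi$, and inside they have positive definite Hessians with equal determinants. The function $\psi$ is continuous, being finite, closed and convex on a polytope (Rockafellar, 1970, Theorem 10.2), so the usual comparison argument applies. For $\epsilon>0$, the function $\psi-(1+\epsilon)\psi^*$ cannot have an interior minimum, since there $\det\nabla^2\psi>\det\nabla^2\psi^*$. Letting $\epsilon\to0$ gives $\psi\ge\psi^*$, and the reverse inequality follows by symmetry. The case $\Phi=\Pi$ proves the result. □

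### 3.6 *Complete model*

Take a rooted tree whose leaves are the cells. Label each internal node $B$ by a positive integer $N_B$ that is a multiple of the label of its parent. Start with $N_B$ units at the root $B$. Each unit at a node $B$ has weight $1/N_B$ and moves independently to a child $B'$, with probability $\mathrm{pr}(B'\mid B)$. If $B'$ is internal, the unit splits there into $N_{B'}/N_B$ units.

We call the law of the total weights reaching the leaves a *nested multinomial*. As in Proposition 2, these laws form a steep natural exponential family whose mean is the vector of cell probabilities. Its information matrix is that of one multinomial observation, with the contribution of each node $B$ multiplied by $N_B$.

**Corollary 2.** *Let $\mathcal F$ be a steep natural exponential family whose mean space is an open simplex. Its Jeffreys prior for the mean is a Dirichlet distribution if and only if $\mathcal F$ is a nested multinomial. All the Dirichlet parameters then equal $1/2$.*

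*Proof.* The information matrix of a nested multinomial has the form (1), where $T_j$ records all moves from nodes with label at most $N_j$. Since $D=\prod\mu_i$ for a complete model, sufficiency follows.

Conversely, a Dirichlet prior means that $\det\Sigma\propto\prod_{i=0}^d\mu_i^{a_i}$ for some real $a_i$. Hadamard's inequality gives $\det\Sigma\le\prod E(y_i^2)\le\prod\mu_i$, so each $a_i\ge1$. The identity $\mathrm d\log\det\Sigma=\sum a_i\,\mathrm d\log\mu_i$ extends meromorphically. Taking residues along a component of the zero set, and using Proposition 4, shows that $\det\Sigma$ has a pole of order $\sum a_i$ there. This is at most $d+1$, so every $a_i=1$.

The Theorem now applies. The level sets of the $T_j$ form a tree; label each internal node by the $N_j$ at which it splits. By Property 1, each label divides those of its children. The resulting nested multinomial has the variance function of $\mathcal F$, and so coincides with it. □

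*Example (continued).* The steep families whose Jeffreys prior is the Dirichlet prior on the $(X_b,X_e)$ table are exactly the nested multinomials on its four cells. The tree need not follow the variables. For instance, the first stage may record only whether $X_b=X_e$.

## 4 Discussion

Equation (3) says only that the eigenvalues of the information in $\mathcal F$, relative to that in $\mathcal M(\mathcal G)$, have a constant product. The Theorem shows that each eigenvalue is then a constant integer, and that the eigenspaces come from cuts.

Suppose that the cut of Consonni & Leucari (2006) is one of the $T_j$. By the proof of Proposition 2, the information for their mixed parameterisation remains block-diagonal, and the determinant of each block is multiplied by a constant. Their entire reference prior is therefore unchanged under the corresponding multistage design.

The Theorem identifies the solutions among steep natural exponential families, but does not assert that every matrix (1) with integer weights belongs to such a family. Successive divisibility of the $N_j$ is sufficient for this, and Property 1 is necessary. Corollary 2 closes the gap for complete graphs; we have not closed it for the others. Non-steep families and non-decomposable graphs are not covered.

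## References

BARNDORFF-NIELSEN, O. E. (1978). *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

CASALIS, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *Ann. Statist.* **24**, 1828–54.

CONSONNI, G. & LEUCARI, V. (2006). Reference priors for discrete graphical models. *Biometrika* **93**, 23–40.

CONSONNI, G. & MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.

DAVIES, I., DUARTE, E., PORTAKAL, I. & SOREA, M.-Ş. (2021). Families of polytopes with rational linear precision in higher dimensions. arXiv:2109.08151.

GHRIBI, A. & MASMOUDI, A. (2010). Characterization of multinomial exponential families by generalized variance. *Statist. Prob. Lett.* **80**, 939–44.

GRAF VON BOTHMER, H.-C., RANESTAD, K. & SOTTILE, F. (2010). Linear precision for toric surface patches. *Found. Comp. Math.* **10**, 37–66.

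KOKONENDJI, C. C. & MASMOUDI, A. (2006). A characterization of Poisson–Gaussian families by generalized variance. *Bernoulli* **12**, 371–9.

LAURITZEN, S. L. (1996). *Graphical Models*. Oxford: Oxford University Press.

MCFADDEN, D. (1978). Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, Ed. A. Karlqvist et al., pp. 75–96. Amsterdam: North-Holland.

MORRIS, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* **10**, 65–80.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.

RUBIN, D. (2015). The Monge–Ampère equation with Guillemin boundary conditions. *Calc. Var. Partial Differ. Equ.* **54**, 951–68.
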